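# A Short Analysis of Track-and-Stop for EVaR-Optimal Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit fixed-confidence identification of the arm with the smallest Entropic Value-at-Risk (EVaR) among arbitrary distributions on $[0,1]$. The main theorem of Ahmadipour and Garivier (2025) states that a Track-and-Stop algorithm is $\delta$-correct and uses at most $(1+o(1))\log(1/\delta)/T(\mu)$ samples on average, where $T(\mu)$ is the constant of their lower bound. We give a short, self-contained proof for the same algorithm, the same threshold and every instance. One convexity lemma handles both Kullback–Leibler projections and replaces the Lagrangian calculations, the weak topology and Berge's theorem. The proof also avoids a continuity claim of the original argument that fails as stated.

## 1 Introduction

When rare large losses matter, options are ranked by a risk measure instead of their mean. The Entropic Value-at-Risk (Ahmadi-Javid, 2012) is the coherent risk measure obtained by optimizing the Chernoff bound on a quantile.

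In fixed-confidence best-arm identification, a learner samples unknown distributions until it can name the best one with error probability at most $\delta$. Garivier and Kaufmann (2016) introduced Track-and-Stop for means in exponential families. Agrawal, Koolen and Juneja (2021) extended it to the Conditional Value-at-Risk, and Ahmadipour and Garivier (2025) adapted that analysis to EVaR. We know of no other proof of the EVaR theorem. The general results of Degenne and Serré (2026) use a different algorithm, designed for dominated models.

**Setting.** Let $\mathcal P$ be the set of probability measures on $[0,1]$. Write $\eta(f)=\int f\,d\eta$, and let $X$ be the identity map. Fix $\alpha\in(0,1)$, put $\rho=-\log(1-\alpha)$, and define

$$
\mathrm{EVaR}(\eta)=\inf_{z>0}\frac{\log\eta(e^{zX})+\rho}{z}.
$$

For $C\subseteq\mathcal P$, let $D_C(\eta)=\inf_{\kappa\in C}\mathrm{KL}(\eta\Vert\kappa)$. The algorithm is built on two projections of this kind, in the tradition of Burnetas and Katehakis (1996):

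$$
\mathrm{KL}^{\mathrm U}(\eta,y)=D_{\{\mathrm{EVaR}\ge y\}}(\eta),
\qquad
\mathrm{KL}^{\mathrm L}(\eta,y)=D_{\{\mathrm{EVaR}\le y\}}(\eta).
$$

**Organization of the paper.** Section 2 lists the classical inequalities we use and some elementary properties of EVaR. Section 3 defines $T(\mu)$ and states the lemmas on projections. Section 4 recalls the algorithm and states the theorem. Short proofs are given in place, and the others are in the appendices.

### What is simpler? What is borrowed?

The original proof derives a separate Lagrangian dual for each projection. It then argues, region by region, that both projections are jointly continuous for the weak topology. Berge's theorem gives upper hemicontinuity of the oracle weights, from which convergence of the sampling proportions is deduced.

Our proof has three steps.

1. One concavity inequality gives duality, a mixture bound and continuity in the Kolmogorov distance, each in a few lines (Lemma 6).
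2. That lemma applies to the superlevel sets of EVaR and to half-spaces covering its sublevel sets (Lemma 7).
3. The mixture bound gives $\delta$-correctness. The continuity bound shows that the empirical weights have nearly optimal *value*, which is enough to control the stopping time.

This route also closes two gaps. The joint continuity claimed in the original proof is false (Remark 2). That proof also passes from a bound in probability to a bound in expectation without an integrability argument, whereas we bound the expectation directly.

Most ingredients are known.

- Our betting functions are the dual integrands of Ahmadipour and Garivier. Mixing such functions to prove correctness is the method of Agrawal et al. (2021).
- The volume argument behind the mixture bound comes from universal portfolios (Cover, 1991; Blum and Kalai, 1999; Hazan et al., 2007).
- The duality proof combines the first-order condition of log-optimal betting (see Larsson et al., 2025) with the endpoint atom of Honda and Takemura (2010).
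- Combining continuity of a projection with the Dvoretzky–Kiefer–Wolfowitz inequality is standard (see Baudry et al., 2023).
- Comparing values instead of weights follows Degenne et al. (2019) and Poiani et al. (2025).

To our knowledge, the new parts are the covering in Lemma 7(ii), the uniform estimate of Proposition 4, and the reduction of both halves of the theorem to Lemma 6.

## 2 Assumptions and Preliminaries

The only assumption on the arms is that they are supported in $[0,1]$. Let $\|\eta-\eta'\|=\sup_x|\eta([0,x])-\eta'([0,x])|$ be the Kolmogorov distance. If $h$ is monotone with values in an interval of length $\ell$, integrating over its level sets gives

$$
|\eta(h)-\eta'(h)|\le \ell\,\|\eta-\eta'\|. \tag{1}
$$

We use four classical inequalities.

- **Jensen.** For bounded measurable $f\ge0$ with $\kappa(f)\le1$, we have $\eta(\log f)\le\mathrm{KL}(\eta\Vert\kappa)$.
- **Pinsker.** $2\|\eta-\kappa\|^2\le\mathrm{KL}(\eta\Vert\kappa)$.
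- **Ville (1939).** A nonnegative supermartingale started at $1$ ever reaches $c>0$ with probability at most $1/c$.
- **DKW (Massart, 1990).** The empirical law $\hat\eta_m$ of $m$ independent draws from $\eta$ satisfies $\Pr(\|\hat\eta_m-\eta\|>r)\le2e^{-2mr^2}$.

Substituting $u=\rho/z$ in the definition of EVaR gives

$$
\mathrm{EVaR}(\eta)=\inf_{u>0}\{R_\eta(u)+u\},
\qquad R_\eta(u)=\frac u\rho\log\eta(e^{\rho X/u}). \tag{2}
$$

The quantity $R_\eta(u)$ lies in $[0,1]$ and is concave in $\eta$. It is nonincreasing in $u$, being the logarithm of the $L^{\rho/u}(\eta)$ norm of $e^X$. Thus EVaR is concave with values in $[0,1]$, and $\mathrm{EVaR}(\delta_x)=x$. The definition also gives

$$
\mathrm{EVaR}(\kappa)\ge y
\iff \kappa(e^{\rho+z(X-y)})\ge1\ \text{ for all }z>0. \tag{3}
$$

For $y=1$ this reads $\kappa(\{1\})\ge1-\alpha$. Taking $\kappa=\alpha\eta+(1-\alpha)\delta_1$ shows that $\mathrm{KL}^{\mathrm U}(\eta,y)\le\log(1/\alpha)$ for all $y\in[0,1]$.

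**Lemma 1.** *EVaR is continuous for $\|\cdot\|$. Moreover, for $y\in[0,1]$ and $q\in[0,1)$,*

$$
\mathrm{KL}^{\mathrm U}\big(\eta,\,y+q(1-y)\big)\le \mathrm{KL}^{\mathrm U}(\eta,y)-\log(1-q). \tag{4}
$$

*Proof.* Let $v\ge\gamma>0$. The logarithm is $1$-Lipschitz on $[1,\infty)$ and $(e^z-1)/z\le e^z$, so (1) gives $|R_\eta(v)-R_{\eta'}(v)|\le e^{\rho/\gamma}\|\eta-\eta'\|$. Using $v=u+\gamma$ in (2), we get

$$
|\mathrm{EVaR}(\eta)-\mathrm{EVaR}(\eta')|\le\gamma+e^{\rho/\gamma}\|\eta-\eta'\|,
$$

which proves continuity. If $\mathrm{EVaR}(\kappa)\ge y$, then $(1-q)\kappa+q\delta_1$ has EVaR at least $y+q(1-y)$ by concavity. This measure is at least $(1-q)\kappa$, which gives (4). ∎

**Remark 2.** The lower projection can jump as the level varies. By (3), any $\kappa$ with $\mathrm{EVaR}(\kappa)<1/2$ has $\kappa(\{1/2\})<e^{-\rho}$. Hence $\mathrm{KL}^{\mathrm L}(\delta_{1/2},y)\ge\rho$ for all $y<1/2$, while $\mathrm{KL}^{\mathrm L}(\delta_{1/2},1/2)=0$. This contradicts the joint continuity lemma in Section 3 of Ahmadipour and Garivier (2025). We will instead raise the level slightly and charge the increase to $\mathrm{KL}^{\mathrm U}$ through (4).

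## 3 Model and the Lower-Bound Constant

**Problem setup.** An instance is a vector $\mu\in\mathcal P^K$ with $K\ge2$. Arm $j$ yields independent draws $X_{j,1},X_{j,2},\dots$ from $\mu_j$, independently of the other arms. A *best arm* minimizes $\mathrm{EVaR}(\mu_j)$.

Let $\Sigma_K$ be the probability simplex. For $\nu\in\mathcal P^K$ and $t\in[0,\infty)^K$, define

$$
\Phi_i(\nu,t)=\min_{j\ne i}\ \inf_{y\in[0,1]}
\big\{t_i\,\mathrm{KL}^{\mathrm U}(\nu_i,y)+t_j\,\mathrm{KL}^{\mathrm L}(\nu_j,y)\big\}. \tag{5}
$$

We label the arms so that arm $1$ is a best arm of $\mu$, and set

$$
T(\mu)=\sup_{t\in\Sigma_K}\Phi_1(\mu,t).
$$

This is the constant of Ahmadipour and Garivier. Their infimum over two levels $x\le y$ reduces to (5) because $\mathrm{KL}^{\mathrm L}$ is nonincreasing in the level. The lower bound itself, which they take from Garivier and Kaufmann (2016), is not part of the theorem and is not used here.

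Levels at which $\mathrm{KL}^{\mathrm L}$ is infinite are omitted from (5). The convention $0\cdot\infty=0$ would give the same function. Indeed, for $y\in(0,1)$, mixing $\eta$ with enough mass at $0$ shows that $\mathrm{KL}^{\mathrm L}(\eta,y)<\infty$, and (4) gives $\mathrm{KL}^{\mathrm U}(\eta,y)\le-\log(1-y)$. So both readings give $0$ when $t_j=0$.

**Lemma 3.** *The function $\Phi_i(\nu,\cdot)$ is finite, nonnegative, positively homogeneous, concave and continuous. Its maximum over $\Sigma_K$ is positive if and only if $i$ is the unique best arm of $\nu$.*

*Proof.* The function is an infimum of linear forms with nonnegative coefficients, and the level $y=1$ always supplies one such form. It is therefore finite, nonnegative, homogeneous, concave, nondecreasing and upper semicontinuous. If $t^n\to t$ and $\varepsilon\in(0,1)$, then eventually $t^n\ge(1-\varepsilon)t$ coordinatewise. This gives lower semicontinuity.

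If $\mathrm{EVaR}(\nu_j)\le\mathrm{EVaR}(\nu_i)$ for some $j\ne i$, the level $y=\mathrm{EVaR}(\nu_i)$ makes (5) vanish. Conversely, suppose (5) vanishes at uniform weights. Then for some $j\ne i$ there are $\kappa_n,\lambda_n$ with $\mathrm{EVaR}(\lambda_n)\le\mathrm{EVaR}(\kappa_n)$ and $\mathrm{KL}(\nu_i\Vert\kappa_n)+\mathrm{KL}(\nu_j\Vert\lambda_n)\to0$. Pinsker's inequality and Lemma 1 give $\mathrm{EVaR}(\nu_j)\le\mathrm{EVaR}(\nu_i)$. ∎

Despite Remark 2, $\Phi_i$ is Hölder continuous in the instance, with exponent $1/2$. Put $A=\rho+1/\rho$.

**Proposition 4.** *Let $0<s\le1/6$ and $\max_j\|\nu_j-\nu'_j\|\le s^2$. For every arm $i$ and every $t\in\Sigma_K$,*

$$
|\Phi_i(\nu,t)-\Phi_i(\nu',t)|\le(A+9)s.
$$

The proof, in Appendix A.3, combines (4) with the next two lemmas.

### 3.1 KL functionals and betting families

**Definition 5.** Let $\Theta\subset\mathbb R^d$ be compact and convex, with nonempty interior and $0\in\Theta$. A Borel map $(\theta,x)\mapsto f_\theta(x)$ from $\Theta\times[0,1]$ to $[0,B]$ is a *betting family for $C\subseteq\mathcal P$, of dimension $d$ and bound $B$*, if:

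- **(a)** $f_0\equiv1$, and $f_\theta(x)$ is monotone in $x$ and concave and upper semicontinuous in $\theta$;
- **(b)** $\kappa(f_\theta)\le1$ for all $\kappa\in C$ and $\theta\in\Theta$;
- **(c)** for some $x_0\in[0,1]$, a law $\kappa$ belongs to $C$ as soon as $\kappa(f_\theta)\le1$ for every $\theta$ with $f_\theta(x_0)=0$.

The basic example is a *half-space* $\{\kappa:\kappa(g)\le1\}$, where $g:[0,1]\to[0,B]$ is monotone, $g(x_0)=0$ and $B\ge1$. The functions $f_\theta=1-\theta+\theta g$, $\theta\in[0,1]$, form a betting family for it, of dimension $1$ and bound $B$.

**Lemma 6.** *Let $(f_\theta)$ be a betting family for $C$, of dimension $d$ and bound $B$. Let $\pi$ be the uniform law on $\Theta$.*

*(i) For every $\eta\in\mathcal P$, $\ D_C(\eta)=\max_{\theta\in\Theta}\eta(\log f_\theta)$.*

*(ii) If $\hat\eta$ is the empirical law of $x_1,\dots,x_n\in[0,1]$, then*

$$
nD_C(\hat\eta)\le\log\int\prod_{k=1}^nf_\theta(x_k)\,\pi(d\theta)+d\log(n+1)+1.
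$$

*(iii) For all $\eta,\eta'\in\mathcal P$ and $s\in(0,1)$,*

$$
|D_C(\eta)-D_C(\eta')|\le-\log(1-s)+\|\eta-\eta'\|\log(B/s).
$$

The proof is in Appendix A.1. Superlevel sets of EVaR fit Definition 5 directly. Sublevel sets need not be convex, so we cover them by half-spaces.

**Lemma 7.** *Let $0<s\le1/6$ and $B=e^{A/s}$.*

*(i) For $y\in[0,1]$, the set $\{\mathrm{EVaR}\ge y\}$ has a betting family of dimension at most $2$ and bound $B$.*

*(ii) Let $\mathrm{EVaR}(\lambda)\le y<1$ and $y'=y+3s(1-y)$. There is a set $H$ with $\lambda\in H\subseteq\{\mathrm{EVaR}\le y'\}$ that has a betting family of dimension $1$ and bound $B$.*

The proof is in Appendix A.2.

## 4 Algorithm

We recall the algorithm of Ahmadipour and Garivier (2025). After $n$ rounds, arm $j$ has been pulled $N_j(n)$ times and has empirical law $\hat\mu_j(n)$. Let $i(n)$ be a best arm of $\hat\mu(n)$. All ties are broken by arbitrary measurable rules.

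**Oracle proportions.** For $n\ge K$, let $t(n)$ be any maximizer of $\Phi_{i(n)}(\hat\mu(n),\cdot)$ over $\Sigma_K$. One exists by Lemma 3. For $0\le n<K$, let $t(n)$ be uniform, so that the rule below starts by pulling each arm once.

**Sampling rule (C-tracking).** Put $\epsilon_n=\frac12(K^2+n)^{-1/2}$, and let $\tilde t(n)$ be a sup-norm projection of $t(n)$ onto $\Sigma_K\cap[\epsilon_n,1]^K$. Round $n+1$ pulls an arm $j$ maximizing $\sum_{k=0}^n\tilde t_j(k)-N_j(n)$.

**Stopping rule.** Define

$$
Z(n)=\Phi_{i(n)}\big(\hat\mu(n),N(n)\big),
\qquad
\beta(n,\delta)=\log\frac{K-1}{\delta}+3\log(n+1)+2.
$$

The algorithm stops at $\tau_\delta=\inf\{n\ge K:Z(n)\ge\beta(n,\delta)\}$ and recommends $i(\tau_\delta)$.

**Theorem 8** (the main theorem of Ahmadipour and Garivier, 2025). *For every $\mu\in\mathcal P^K$ and $\delta\in(0,1)$,*

$$
\Pr\nolimits_\mu\big(\tau_\delta<\infty\text{ and }i(\tau_\delta)\text{ is not a best arm}\big)\le\delta.
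$$

*If the best arm is unique, then $T(\mu)>0$, $\mathbb E_\mu[\tau_\delta]<\infty$ for every $\delta$, and*

$$
\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\log(1/\delta)}\le\frac1{T(\mu)}.
$$

If there are several best arms, then $T(\mu)=0$ by Lemma 3 and the last inequality holds trivially. The theorem thus covers every instance, including point masses and arms with EVaR equal to $0$ or $1$. It is proved in Appendix B.

## 5 Conclusion

Both guarantees of EVaR Track-and-Stop follow from two small betting families. Their dimensions, $2$ and $1$, account for the term $3\log(n+1)$ in the threshold. Their monotonicity and boundedness make the empirical objective uniformly close to the true one, and concavity in the weights does the rest. EVaR enters the argument only through Section 2 and Lemma 7, so these are the statements to check for another risk measure.

## References

- S. Agrawal, W. M. Koolen and S. Juneja. Optimal best-arm identification methods for tail-risk measures. *NeurIPS*, 2021. arXiv:2008.07606.
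- A. Ahmadi-Javid. Entropic value-at-risk: a new coherent risk measure. *Journal of Optimization Theory and Applications* 155, 2012.
- M. Ahmadipour and A. Garivier. EVaR-optimal arm identification in bandits. arXiv:2510.04728, 2025.
- D. Baudry, K. Suzuki and J. Honda. A general recipe for the analysis of randomized multi-armed bandit algorithms. arXiv:2303.06058, 2023.
- A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning* 35, 1999.
- A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics* 17, 1996.
- T. M. Cover. Universal portfolios. *Mathematical Finance* 1, 1991.
- R. Degenne, W. M. Koolen and P. Ménard. Non-asymptotic pure exploration by solving games. *NeurIPS*, 2019. arXiv:1906.10431.
- R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.
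- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69, 2007.
- J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
- M. Larsson, A. Ramdas and J. Ruf. The numeraire e-variable and reverse information projection. *Annals of Statistics*, 2025. arXiv:2402.18810.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1990.
- R. Poiani, M. Bernasconi and A. Celli. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475, 2025.
- J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

## Appendix A. Proofs Related to Section 3

### A.1 Proof of Lemma 6

Since $\log f_\theta\le\log B$, Fatou's lemma shows that $\theta\mapsto\eta(\log f_\theta)$ is upper semicontinuous. Let $\theta_*$ be a maximizer and write $f_*=f_{\theta_*}$. As $f_0\equiv1$, we have $0\le\eta(\log f_*)\le\log B$. In particular $f_*>0$ $\eta$-almost surely. All three parts follow from

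$$
f_{(1-s)\theta_*+s\theta}\ \ge\ (1-s)f_*+sf_\theta
\qquad(\theta\in\Theta,\ 0<s<1). \tag{6}
$$

**(i)** By (6) and maximality, the function $s^{-1}\log(1-s+sf_\theta/f_*)$ has nonpositive $\eta$-integral. It is at least $-2$ for $s\le1/2$, and it tends to $f_\theta/f_*-1$ as $s\to0$. Fatou's lemma gives

$$
\eta(f_\theta/f_*)\le1\qquad\text{for all }\theta\in\Theta.
$$

Taking $\theta=0$ shows that

$$
\kappa_*=f_*^{-1}\cdot\eta+\big(1-\eta(1/f_*)\big)\delta_{x_0}
$$

is a probability measure. If $f_\theta(x_0)=0$, then $\kappa_*(f_\theta)=\eta(f_\theta/f_*)\le1$. Hence $\kappa_*\in C$ by (c). Since $\eta\le f_*\cdot\kappa_*$ as measures,

$$
D_C(\eta)\le\mathrm{KL}(\eta\Vert\kappa_*)\le\eta(\log f_*).
$$

The reverse inequality follows from (b) and Jensen's inequality.

**(ii)** Take $\eta=\hat\eta$ and $s=1/(n+1)$. The set $(1-s)\theta_*+s\Theta\subseteq\Theta$ has $\pi$-measure $s^d$, and $f_\theta\ge(1-s)f_*$ on it by (6). By (i), the integral is therefore at least $s^d(1-s)^ne^{nD_C(\hat\eta)}$. Finally, $(1-s)^n\ge1/e$.

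**(iii)** The function $h=\log((1-s)f_*+s)$ is monotone, with values in $[\log s,\log B]$. By (i) and (6) with $\theta=0$, we have $D_C(\eta')\ge\eta'(h)$. Also $\eta(h)\ge D_C(\eta)+\log(1-s)$. Apply (1) to $h$, then exchange the roles of $\eta$ and $\eta'$. ∎

### A.2 Proof of Lemma 7

**(i)** We obtain the bound $1/\alpha$. This suffices because $1/\alpha=1+1/(e^\rho-1)\le e^{1/\rho}\le B$.

For $y=1$, the set is the half-space given by $g=\mathbf 1_{[0,1)}/\alpha$, as noted after (3).

For $y<1$, take $x_0=1$, $f_{0,0}\equiv1$ and

$$
f_{a,b}(x)=1+b-b\,e^{\rho+(a/b)(x-y)}\qquad(a\ge0,\ b>0).
$$

Let $\Theta$ consist of the origin and the pairs with $f_{a,b}(1)\ge0$, that is,

$$
0\le(1-y)\,a\le b\log(1+1/b)-\rho b.
$$

The right side extends to a continuous concave function of $b\ge0$. It vanishes at $0$ and at $b_0=1/(e^\rho-1)$, is positive in between, and is negative beyond $b_0$. So $\Theta$ is compact and convex with nonempty interior. On $\Theta$, each $f_{a,b}$ is nonincreasing in $x$, and $0\le f_{a,b}\le1+b\le1/\alpha$.

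On $\{b>0\}$, the map $(a,b)\mapsto b\,e^{(a/b)(x-y)}$ is continuous and convex, being the perspective of a convex function. Along segments from the origin, $f_{a,b}(x)$ is affine. At the origin it is upper semicontinuous, because $f_{a,b}\le1+b$. This proves (a).

For $b>0$, the inequality $\kappa(f_{a,b})\le1$ is the inequality in (3) with $z=a/b$, and it holds automatically if $a=0$. This proves (b). Every $z>0$ arises from a pair with $f_{a,b}(1)=0$, namely $b=1/(e^{\rho+z(1-y)}-1)$ and $a=zb$. This proves (c).

**(ii)** We take a nearly optimal $u$ in (2) and move it away from both ends of its range. Put $\gamma=s(1-y)$, choose $u>0$ with $R_\lambda(u)+u\le y+\gamma$, and set $v=(1-s)u+\gamma$. Monotonicity of $R_\lambda$ and the inequality $X\le(1-s)X+s$ give

$$
R_\lambda(v)\le R_\lambda((1-s)u)\le(1-s)R_\lambda(u)+s.
$$

The last expression is also at least $s$. Therefore

$$
\max\{R_\lambda(v),s\}+v\ \le\ (1-s)(y+\gamma)+s+\gamma\ \le\ y+3\gamma=y'. \tag{7}
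$$

Let $H=\{\kappa:R_\kappa(v)+v\le y'\}$. By (7) and (2), $\lambda\in H\subseteq\{\mathrm{EVaR}\le y'\}$.

Put $z=\rho/v$ and $c=e^{z(y'-v)}$, so that $H=\{\kappa:\kappa(e^{zX})\le c\}$. Since $\gamma\le v\le1$, we have $\rho\le z\le\rho/\gamma$. By (7), $c\ge e^{zs}\ge1+\rho s$. Thus $H$ is the half-space given by the increasing function

$$
g(x)=\frac{e^{zx}-1}{c-1},\qquad g(0)=0.
$$

To bound $g$, note that $1-y'=(1-3s)\gamma/s$, and hence

$$
\log(e^z/c)=z(1-y')+\rho\le\rho(1-3s)/s+\rho\le\rho/s.
$$

It follows that

$$
g\le\frac{e^z}{c}\cdot\frac{c}{c-1}\le e^{\rho/s}\Big(1+\frac1{\rho s}\Big)\le e^{A/s}.\qquad∎
$$

### A.3 Proof of Proposition 4

We use $-\log(1-q)\le2q$ for $0\le q\le1/2$. Let $\|\eta-\eta'\|\le s^2$. For each set $C$ provided by Lemma 7, Lemma 6(iii) gives

$$
|D_C(\eta)-D_C(\eta')|\le2s+s^2\big(A/s+\log(1/s)\big)\le(A+3)s. \tag{8}
$$

Fix $y\in[0,1]$ and put $y'=y+3s(1-y)$. By (4) and (8),

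$$
\mathrm{KL}^{\mathrm U}(\eta',y')\le\mathrm{KL}^{\mathrm U}(\eta',y)+6s\le\mathrm{KL}^{\mathrm U}(\eta,y)+(A+9)s.
$$

If $y<1$ and $\mathrm{EVaR}(\lambda)\le y$, take $H$ from Lemma 7(ii). Then (8) gives

$$
\mathrm{KL}^{\mathrm L}(\eta',y')\le D_H(\eta')\le\mathrm{KL}(\eta\Vert\lambda)+(A+3)s.
$$

Taking the infimum over $\lambda$ yields $\mathrm{KL}^{\mathrm L}(\eta',y')\le\mathrm{KL}^{\mathrm L}(\eta,y)+(A+3)s$. This also holds for $y=1$, where both projections are $0$.

Insert the two bounds into (5). Since $t_i+t_j\le1$, we get $\Phi_i(\nu',t)\le\Phi_i(\nu,t)+(A+9)s$. Exchanging $\nu$ and $\nu'$ completes the proof. ∎

## Appendix B. Proof of Theorem 8

The sampling rule does not involve $\delta$, and we let it run forever.

### B.1 Correctness

Fix an arm $i$ with $\mathrm{EVaR}(\mu_i)>\mathrm{EVaR}(\mu_1)$. Apply Lemma 7(ii) to $\lambda=\mu_1$ and $y=\mathrm{EVaR}(\mu_1)$, with $s$ so small that $y'\le\mathrm{EVaR}(\mu_i)$. Let $(f'_{\theta'})$ be the betting family of the resulting set $H$, which contains $\mu_1$. Let $(f_\theta)$ be that of $\{\mathrm{EVaR}\ge y'\}$, which contains $\mu_i$. With $\pi,\pi'$ the uniform laws on the two parameter sets, define

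$$
W_i(n)=\iint\prod_{k=1}^{N_i(n)}f_\theta(X_{i,k})\prod_{k=1}^{N_1(n)}f'_{\theta'}(X_{1,k})\ \pi(d\theta)\,\pi'(d\theta').
$$

By (b), each round multiplies the integrand by a factor of conditional mean at most $1$. So $W_i$ is a nonnegative supermartingale with $W_i(0)=1$.

If $n\ge K$ and $i(n)=i$, then (5) and Lemma 6(ii) give

$$
\begin{aligned}
Z(n)&\le N_i(n)\,\mathrm{KL}^{\mathrm U}(\hat\mu_i(n),y')+N_1(n)\,D_H(\hat\mu_1(n))\\
&\le\log W_i(n)+3\log(n+1)+2.
\end{aligned}
$$

Recommending $i$ therefore forces $W_i$ to reach $(K-1)/\delta$. By Ville's inequality, this has probability at most $\delta/(K-1)$. A union bound over the suboptimal arms proves the first claim.

### B.2 Sample complexity

Assume that arm $1$ is the unique best arm. Then $T=T(\mu)>0$ by Lemma 3. Fix $\varepsilon\in(0,T/5)$.

**Tracking.** Write $\bar t(n)=\frac1n\sum_{k<n}t(k)$. For all $n\ge1$ and all $j$,

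$$
N_j(n)\ge\sqrt n-2K,
\qquad
|N_j(n)-n\bar t_j(n)|\le K(1+\sqrt n). \tag{9}
$$

These bounds are due to Garivier and Kaufmann (2016, Lemma 7), and we recall the argument. Let $P_j(n)=\sum_{k<n}\tilde t_j(k)$. The numbers $P_j(n+1)-N_j(n)$ sum to $1$, so the one belonging to the pulled arm is positive. By induction, $N_j(n)-P_j(n)\le1$ for all $j$. These differences sum to $0$, so $|N_j(n)-P_j(n)|\le K$.

Next, $\tilde t_j(k)\ge\epsilon_k$. Also $|\tilde t_j(k)-t_j(k)|\le K\epsilon_k$, because $(1-K\epsilon_k)t(k)+\epsilon_k\mathbf 1$ is a candidate for the projection. Since $\sqrt n-K\le\sum_{k<n}\epsilon_k\le\sqrt n$, we obtain (9).

**An integrable waiting time.** By Proposition 4, there is $r>0$ such that $|\Phi_1(\nu,\cdot)-\Phi_1(\mu,\cdot)|\le\varepsilon$ on $\Sigma_K$ whenever $\max_j\|\nu_j-\mu_j\|\le r$.

Let $M$ be the supremum of the integers $m$ such that, for some $j$, the empirical law of $X_{j,1},\dots,X_{j,m}$ is at distance more than $r$ from $\mu_j$. Set $M=0$ if there is no such $m$. By DKW,

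$$
\mathbb E[M^2]\le2K\sum_{m\ge1}m^2e^{-2mr^2}<\infty.
$$

Hence $S=(M+2K+1)^2$ is integrable, and it does not depend on $\delta$. For $n\ge S$, (9) gives $N_j(n)>M$ for every $j$, so

$$
\sup_{t\in\Sigma_K}|\Phi_1(\hat\mu(n),t)-\Phi_1(\mu,t)|\le\varepsilon. \tag{10}
$$

In particular $\max_{t\in\Sigma_K}\Phi_1(\hat\mu(n),t)\ge T-\varepsilon>0$, so $i(n)=1$ by Lemma 3. As $t(n)$ attains this maximum, a second use of (10) gives

$$
\Phi_1(\mu,t(n))\ge T-2\varepsilon\qquad(n\ge S). \tag{11}
$$

**Growth of the statistic.** The function $\Phi_1(\mu,\cdot)$ is uniformly continuous on $\Sigma_K$. By (9), there is a deterministic integer $n_0\ge1$, independent of $\delta$, such that for $n\ge n_0$,

$$
\Phi_1(\mu,N(n)/n)\ge\Phi_1(\mu,\bar t(n))-\varepsilon,
\qquad
\beta(n,\delta)\le\log(1/\delta)+\varepsilon n.
$$

Let $n\ge\max\{S,n_0\}$. We use homogeneity, (10) and the choice of $n_0$, then concavity, and finally (11) and nonnegativity:

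$$
\begin{aligned}
Z(n)&\ge n\,\Phi_1(\mu,\bar t(n))-2\varepsilon n\\
&\ge\sum_{k<n}\Phi_1(\mu,t(k))-2\varepsilon n\\
&\ge(n-S)(T-2\varepsilon)-2\varepsilon n\ \ge\ (T-4\varepsilon)n-TS.
\end{aligned}
$$

Comparing with the threshold, we find that almost surely

$$
\tau_\delta\le S+n_0+\frac{\log(1/\delta)+TS}{T-5\varepsilon}.
$$

Since $\mathbb E[S]<\infty$, it follows that $\mathbb E_\mu[\tau_\delta]<\infty$ and

$$
\limsup_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\log(1/\delta)}\le\frac1{T-5\varepsilon}.
$$

Letting $\varepsilon\to0$ proves the theorem. ∎
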